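# Gaussian versus Pure Local Differential Privacy: A Tight Separation without Interaction and an Equivalence with It

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian local differential privacy (GLDP) and pure $\epsilon$-LDP have the same minimax rates in several classical problems. We ask whether this is a general law for i.i.d. data, and find that the answer depends on interaction. Without interaction, it fails for every trade-off function $f$ that does not already imply pure privacy. Some testing problems solved by $n$ users under $f$-LDP require order $n^2(1-f(1/n))$ users under $\epsilon$-LDP. When the privacy profile of $f$ is integrable, this many users suffice for every such testing problem. For $\mu$-GLDP with fixed $\mu$ and $\epsilon$, the worst-case overhead in testing is therefore of exact order $e^{\mu\sqrt{2\log n}}$. We also give a fixed estimation problem whose two non-interactive minimax risks differ by at least this order. With sequential interaction, the gap disappears. Every $n$-user GLDP protocol can be simulated by an $\epsilon$-LDP protocol with $O(n)$ users, up to total variation error $O(n^{-r})$ for any fixed $r$. Polynomial minimax rates under the two definitions then coincide for every problem with bounded loss.

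## 1 Introduction

Local differential privacy (LDP) allows a collector to study a population without seeing any raw record. Its pure form, $\epsilon$-LDP, bounds every likelihood ratio of a user's message by $e^\epsilon$. Functional privacy (Dong et al., 2022) instead constrains the errors of tests between two possible records through a trade-off function $f$. Its main instance, Gaussian privacy, permits large likelihood ratios on rare messages.

Lee, Ahn and Park (2023) asked what this freedom is worth statistically. For mean and density estimation, they showed that the $\epsilon$-LDP rates cannot be improved when the privacy profile $\delta_f$, defined in Section 2, satisfies

$$\int_1^\infty \delta_f(t)\,dt<\infty. \tag{1}$$

Gaussian LDP satisfies (1). Their experiments nevertheless favored Gaussian LDP. This leaves a basic question open: can the advantage of Gaussian LDP exceed a constant factor in any statistical problem?

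We show that it can if all mechanisms must be fixed in advance, and we determine the largest possible advantage in hypothesis testing. If each mechanism may depend on earlier messages, the advantage is at most a constant factor in sample size, up to a polynomially small simulation error.

### 1.1 Related Works

Earlier lower bounds suggest that relaxing pure LDP does not help. Duchi and Ruan (2018) showed that the same total variation modulus governs local minimax risks under pure and Rényi LDP. Duchi and Rogers (2019) obtained common lower bounds for several high-dimensional product models, and Li et al. (2022) did so for robust testing. These results, like those of Lee et al. (2023), concern particular classes of problems.

The closest general result is due to Bun et al. (2018) and was extended to large $\epsilon$ by Cheu et al. (2019). It converts a non-interactive $(\epsilon,\delta)$-LDP protocol with $\delta\ll1/n$ into an $O(\epsilon)$-LDP protocol. Applied to $\mu$-GLDP, it gives a pure privacy budget that grows like $\mu\sqrt{\log n}$. We show that, with $O(n)$ users, this growth is necessary without interaction and unnecessary with it.

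Our proofs use several known ideas. The hard testing problem is a version of the index problem (Kremer et al., 1999), and its lower bound uses a Fourier argument as in Ullman (2018). The matching upper bound uses a version of the Euclidean mechanism of Duchi et al. (2018); Feldman and Ghazi (2017) study related reductions for statistics of several observations.

Rejection sampling of local randomizers appears in Kasiviswanathan et al. (2011) and Joseph et al. (2019). Rejection of whole transcript blocks comes from protocol compression (Barak et al., 2013; Braverman and Mao, 2015). We also use Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), Poisson estimators (Beskos et al., 2006), candidate lists as in multiple-try sampling (Liu et al., 2000), and the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).

### 1.2 Our Contributions

First, under (1), we determine up to constants how many non-interactive pure users are needed to replace $n$ non-interactive $f$-private users in hypothesis testing (Theorem 1). The overhead is $n(1-f(1/n))$. The lower bound holds without (1), so a constant overhead is possible only when $f$ already implies pure privacy (Corollary 1). The separation also appears in the minimax rates of one real-valued functional under squared loss (Theorem 2).

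Second, we simulate every sequentially interactive $f$-private protocol by a pure one with a constant factor more users, provided that $\delta_f$ decays at a sufficiently high polynomial rate (Theorem 3). There is no logarithmic loss and no dependence on the sample space. For Gaussian LDP, the constants are uniform as $\mu\to0$ (Corollary 2).

All proofs are in the supplementary material.

## 2 Backgrounds

### 2.1 Functional Local Differential Privacy

Users hold i.i.d. observations from an unknown distribution $P$. All spaces are standard Borel. Let $f$ be a symmetric trade-off function, that is, a continuous, convex, nonincreasing map $[0,1]\to[0,1]$ with $f(x)\le1-x$ and $f=f^{-1}$. We exclude the trivial case $f(x)\equiv1-x$. The privacy profile of $f$ is

$$\delta_f(t)=\sup_{0\le x\le1}\{1-f(x)-tx\}.$$

We take the dual description of Dong et al. (2022) as our definition.

**Definition 2.1.** A channel $x\mapsto Q_x$ is $f$-LDP if $Q_x(E)-tQ_{x'}(E)\le\delta_f(t)$ for all $x,x'$, all events $E$ and all $t\ge1$. It is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$.

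The case $f(x)=G_\mu(x)=\Phi(\Phi^{-1}(1-x)-\mu)$, where $\Phi$ is the standard normal distribution function, is called $\mu$-GLDP.

Each user sends one message, and public randomness is allowed. In a *non-interactive* protocol, the choice of channels depends only on the public randomness. In a *sequential* protocol, it may also depend on earlier messages.

### 2.2 Private Minimax Risk

For a model $\mathcal P$ and a loss $\mathcal L$, the minimax risk is $\inf\sup_{P\in\mathcal P}\mathbb E_P\,\mathcal L(\hat\theta,P)$. The infimum is over $n$-user private protocols and estimators. We denote it by $\mathcal R_n^{\rm ni}(f)$ for non-interactive protocols and by $\mathcal R_n^{\rm seq}(f)$ for sequential ones, writing $\epsilon$ in place of $f$ for pure privacy.

A *testing problem* is a pair of sets of distributions on a common space. A protocol solves it if it identifies the correct set with probability at least $2/3$ under every member of either set.

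**Definition 2.2.** $N_f(n,\epsilon)$ is the least $N\le\infty$ with the following property: every testing problem solved by a non-interactive $f$-LDP protocol with $n$ users is solved by a non-interactive $\epsilon$-LDP protocol with $N$ users.

## 3 Separation Without Interaction

### 3.1 Sample Complexity of Testing

Put $\Lambda_n=n(1-f(1/n))$, so that $1\le\Lambda_n\le n$.

**Theorem 1 (Non-interactive overhead).** *There are positive constants $c_f,C_f,n_f$, depending only on $f$, such that the following hold for every $\epsilon>0$.*

*(a) For $n\ge n_f$,*
$$N_f(n,\epsilon)\ge \frac{c_f\,n\Lambda_n}{e^\epsilon(e^\epsilon-1)^2}.$$

*(b) If (1) holds, then $N_f(n,\epsilon)\le C_f\,n\Lambda_n/\min\{\epsilon,1\}^2$.*

Under (1), we thus have $N_f(n,\epsilon)\asymp n\Lambda_n/\epsilon^2$ for $\epsilon\le1$ and large $n$.

**Corollary 1.** *Fix $\epsilon>0$. Then $N_f(n,\epsilon)=O(n)$ if and only if $\delta_f(t)=0$ for some finite $t$. For fixed $\mu>0$,*
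$$N_{G_\mu}(n,\epsilon)\asymp n\,e^{\mu\sqrt{2\log n}}.$$

We now describe the hard problem. Given an integer $m\ge1$, set

$$h=\min\{1,2/\Lambda_m\},\qquad \alpha=h/4,\qquad K=\lceil mh\rceil .$$

Let $j\in[K]$ and $b\in\{\pm1\}$. Under $P_{j,b}$, a user holds the index $j$ with probability $1-\alpha$. Otherwise the user holds a uniformly random vector $v\in\{\pm1\}^K$ conditioned on $v_j=b$. The task is to find $b$ when $j$ is unknown.

For small constants $p,\rho>0$ depending on $f$, we use the following channel with outputs $(i,s)\in[K]\times\{\pm1\}$ and $\bot$.

1. A user holding $v$ sends $(i,s)$ with probability $p(1+\rho sv_i)/(2K)$.
2. A user holding $j$ sends $(i,s)$ with probability $p/(2K)$ if $i\ne j$, and $ph/(2K)$ if $i=j$.
3. The remaining probability goes to $\bot$.

The majority thus adds little noise at the one coordinate that matters. Functional privacy permits this because that coordinate is rarely reported. Pure privacy limits such a reduction to a factor $e^\epsilon$.

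### 3.2 Minimax Rates of Estimation

**Theorem 2 (Different minimax rates).** *Suppose that $\delta_f(t)>0$ for all $t$. There are a model $\mathcal P$ and a functional $\theta:\mathcal P\to[-1,1]$, depending only on $f$, such that under squared loss*
$$\mathcal R_n^{\rm ni}(f)=O(1/n),\qquad n\,\mathcal R_n^{\rm ni}(\epsilon)\to\infty\quad\text{for every fixed }\epsilon>0.$$
*If $f=G_\mu$, then $\mathcal R_n^{\rm ni}(\epsilon)\gtrsim e^{\mu\sqrt{2\log n}}/n$. If $1-f(x)\asymp x^\beta$ as $x\to0$, with $0<\beta<1$, then $\mathcal R_n^{\rm ni}(\epsilon)\gtrsim n^{-1/(2-\beta)}$.*

Lemma 1 of Lee et al. (2023) gives (1) for $\beta>1/2$. Their condition therefore allows even polynomial differences between non-interactive rates.

## 4 Equivalence With Interaction

**Theorem 3 (Simulation with constant overhead).** *There is a universal constant $\kappa_0$ with the following property. Let $r,A\ge1$ and $0<\epsilon\le\lambda\le1$, and suppose that*
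$$\delta_f(1+\lambda u)\le A\lambda u^{-\kappa_0r}\qquad\text{for all }u\ge1. \tag{2}$$
*Then every sequential $f$-LDP protocol with $n$ users can be simulated by a sequential $\epsilon$-LDP protocol with at most $Cn\lambda^2/\epsilon^2$ users. For every $P$, the simulated and original transcripts are within total variation distance $Cn^{-r}$. The simulation does not depend on $P$, and $C$ depends only on $A$ and $r$.*

**Corollary 2 (Gaussian and pure minimax risks).** *Let $r\ge1$ and $\mu_0>0$. There is $C=C(r,\mu_0)$ such that, for every model, every loss with values in $[0,1]$, all $0<\mu\le\mu_0$ and all $0<\epsilon\le\min\{\mu,1\}$,*
$$\mathcal R^{\rm seq}_{\lceil Cn\mu^2/\epsilon^2\rceil}(\epsilon)\le\mathcal R_n^{\rm seq}(G_\mu)+Cn^{-r}.$$
*Conversely, $\mathcal R_n^{\rm seq}(G_\mu)\le\mathcal R_n^{\rm seq}(\epsilon)$ when $\mu\le1$ and $\epsilon=\mu/2$. For arbitrary fixed $\mu,\epsilon>0$, if one of $\mathcal R_n^{\rm seq}(G_\mu)$ and $\mathcal R_n^{\rm seq}(\epsilon)$ has order $n^{-\beta}(\log n)^{\beta'}$, then so does the other.*

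Thus any sequential $\epsilon$-LDP lower bound for a bounded loss transfers to Gaussian LDP, with its dependence on the privacy parameter, up to the term $Cn^{-r}$.

A direct simulation would truncate likelihood ratios at about $e^{\mu\sqrt{2\log n}}$ and pay a power of that number for each message. We instead raise the truncation level in stages. Each stage takes a long block of messages from the previous stage and corrects it as a whole. Small corrections are made by one rejection step. Large corrections are rare, and a small group of users detects them. Each stage samples its own kernel exactly, so detection errors do not accumulate, and the overheads of the stages have a convergent product.

## 5 Conclusion

The agreement of rates observed by Lee et al. (2023) extends to every problem with bounded loss and polynomial rate when Gaussian LDP protocols may interact sequentially. For a single round of collection it can fail, and in testing the largest gain has exact order $e^{\mu\sqrt{2\log n}}$.

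These results have limitations. The matching non-interactive upper bound concerns testing and assumes (1). The exponent $\kappa_0$ is large and has not been optimized. The simulations use i.i.d. data and need not be computationally efficient. We do not treat protocols that return to the same user.

## References

Barak, B., Braverman, M., Chen, X., and Rao, A. (2013). How to compress interactive communication. *SIAM Journal on Computing*, 42(3).

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 68(3).

Braverman, M. and Mao, J. (2015). Simulating noisy channel interaction. In *ITCS*.

Bun, M., Nelson, J., and Stemmer, U. (2018). Heavy hitters and the structure of local privacy. In *PODS*.

Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*, 14(3).

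Cheu, A., Smith, A., Ullman, J., Zeber, D., and Zhilyaev, M. (2019). Distributed differential privacy via shuffling. In *EUROCRYPT*.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *JRSS B*, 84(1).

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *JASA*, 113(521).

Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. In *COLT*.

Duchi, J. C. and Ruan, F. (2018). The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. In *STOC*.

Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. arXiv:1703.00066.

Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. In *FOCS*.

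Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, 40(3).

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM TOMACS*, 4(2).

Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, 8(1).

Lee, B., Ahn, J., and Park, C. (2023). Minimax risks and optimal procedures for estimation under functional local differential privacy. In *NeurIPS*.

Li, M., Berrett, T. B., and Yu, Y. (2022). On robustness and local differential privacy. arXiv:2201.00751.

Liu, J. S., Liang, F., and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *JASA*, 95(449).

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A).

Ullman, J. (2018). Tight lower bounds for locally differentially private selection. arXiv:1802.02638.

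# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Theorem 1(a)

Since $f$ is nontrivial and $\delta_f$ is continuous, there is $u_0>1$ with $\delta_f(u_0)>0$. In the channel of Section 3.1, take

$$\rho=\frac{u_0-1}{u_0+1},\qquad p=\min\{\delta_f(u_0),\,1-1/u_0\}.$$

Note that $1\le mh\le K\le\min\{m,2mh\}$.

**Privacy.** Every input gives $\bot$ probability at least $1-p$. Hence, for $1\le u\le u_0$,
$$Q_x(E)-uQ_{x'}(E)\le p\le\delta_f(u).$$
Now let $u\ge u_0$. All likelihood ratios $Q_x/Q_{x'}$ are at most $u_0$, except possibly at $(j,\pm1)$ when $x'=j$ and $h=2/\Lambda_m$. These two outputs contribute at most
$$\frac pK(2-uh)_+=\frac{ph}K(\Lambda_m-u)_+\le\Big(1-f(1/m)-\frac um\Big)_+\le\delta_f(u).$$
So the channel is $f$-LDP.

**Solving the problem under $f$-LDP.** Under $P_{j,b}$, the statistic $s\mathbf 1\{i=j\}$ has mean $b\alpha p\rho/K$ and second moment at most $2ph/K$. By Bernstein's inequality, its sum over $n'$ users has sign $b$ except with probability
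$$\exp(-cn'h/K)\le\exp(-cn'/(2m)), \tag{3}$$
where $c>0$ depends only on $f$.

A separate group of $n''$ users, acting at the same time, identifies $j$. Divide them evenly among the binary digits of $j$. Each sends $\bot$ with probability $1-p$ and otherwise sends a sign. The sign has mean $\pm\rho$ according to the assigned digit, or mean zero if the user holds a vector. This channel is $f$-LDP by the argument above. By Hoeffding's inequality, the error probability is at most
$$C\log(2K)\exp(-cn''/\log(2K)).$$
Thus $C'm$ users solve the problem for all large $m$, with $C'$ depending only on $f$.

**Lower bound under pure LDP.** Fix an $\epsilon$-LDP channel, and let $\nu$ be its output law on a uniform vector $V\in\{\pm1\}^K$. Its densities $r_x$ with respect to $\nu$ lie in $[e^{-\epsilon},e^\epsilon]$, and $\mathbb E\,r_V(z)=1$. Put $\hat r_j(z)=\mathbb E[V_jr_V(z)]$. Bessel's inequality gives $\sum_j\hat r_j(z)^2\le(e^\epsilon-1)^2$.

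Under $P_{j,b}$, the output density is $(1-\alpha)r_j+\alpha(1+b\hat r_j)\ge e^{-\epsilon}$. The $\chi^2$ divergence between the cases $b=1$ and $b=-1$ is therefore at most $4\alpha^2e^\epsilon\int\hat r_j^2\,d\nu$.

Given the public randomness, the messages of a non-interactive protocol are independent. With $N$ users, the Kullback–Leibler divergences $D_j$ between the transcripts under $P_{j,1}$ and $P_{j,-1}$ thus satisfy
$$\frac1K\sum_jD_j\le\frac{4N\alpha^2e^\epsilon(e^\epsilon-1)^2}{K}\le\frac{Ne^\epsilon(e^\epsilon-1)^2}{2m\Lambda_m}. \tag{4}$$
By Pinsker's inequality, solving the problem requires $D_j\ge2/9$ for every $j$. Take $m=\lfloor n/C'\rfloor$. Monotonicity of $f$ gives $\Lambda_m\ge(m/n)\Lambda_n$, which completes the proof. ∎

### A.2 Proof of Theorem 1(b)

Put $\eta=1/200$. Draw the public randomness and condition on it. Let $F(z_1,\dots,z_n)\in[0,1]$ be the probability that the given test accepts. Let $\nu_i$ be the output law of channel $i$ at a fixed input.

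By (1), $\delta_f(t)\to0$, so the channel has densities $q_{i,x}$ with respect to $\nu_i$. Moreover,
$$\int q_{i,x}^2\,d\nu_i=2\int_0^\infty\!\!\int(q_{i,x}-t)_+\,d\nu_i\,dt\le2+2\int_1^\infty\delta_f(t)\,dt=:B^2-1.$$

**Bounding the densities from below.** Let $T=\Lambda_n/\eta$. Since $1-f$ is concave, nonnegative and nondecreasing, $1-f(x)\le\Lambda_n\max\{x,1/n\}$. Hence $\delta_f(T)\le\Lambda_n/n$, and
$$\int(1/T-q_{i,x})_+\,d\nu_i\le\delta_f(T)/T\le\eta/n.$$
Replace $q_{i,x}$ by the normalization of $\max\{q_{i,x},1/T\}$. This changes $\mathbb E_PF$ by at most $\eta$. The new densities satisfy
$$q_{i,x}\ge1/(2T),\qquad\|q_{i,x}\|_{L^2(\nu_i)}\le B. \tag{5}$$

Next, replace $F$ by its conditional expectation under $\bigotimes_i\nu_i$ given a product of finite partitions. Choose the partitions so that the $L^2$ error is at most $\eta B^{-n}$. By Cauchy–Schwarz, $\mathbb E_PF$ changes by at most $\eta$ for every $P$. Passing to the cells preserves (5), so we may assume that the output spaces are finite. Write $Q_i$ for the resulting law of message $i$ under $P$.

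**Estimating one law.** A user holding $x$ sets $w=q_{i,x}-1$ and draws a standard Gaussian vector $G$ in $L^2(\nu_i)$. The user releases $G$ and a sign $\xi$ with conditional mean
$$\tanh(\epsilon/2)\,\frac{\|w\|}{B}\,\operatorname{sign}\langle G,w\rangle .$$
This is $\epsilon$-LDP. The vector $\sqrt{\pi/2}\,B\coth(\epsilon/2)\,\xi G$ has mean $w$. Its inner product with any $g$ has second moment $\frac\pi2B^2\coth^2(\epsilon/2)\|g\|^2$.

Let $\bar w_i$ be the average of these vectors over $M=\lceil\pi B^2T\coth^2(\epsilon/2)/\eta^2\rceil$ users. Define the random linear functional
$$L_i(g)=\nu_i(g)+\langle\bar w_i,\,g-\nu_i(g)\rangle .$$
Then $\mathbb EL_i(g)=Q_i(g)$. By (5), $\operatorname{Var}_{\nu_i}g\le2T\operatorname{Var}_{Q_i}g$, so
$$\mathbb EL_i(g)^2\le Q_i(g)^2+\eta^2\operatorname{Var}_{Q_i}g. \tag{6}$$

**Combining the estimates.** Use disjoint groups of users for different $i$, and set $\hat F=(L_1\otimes\dots\otimes L_n)(F)$. Its mean is $\bar F=(\bigotimes_iQ_i)(F)$.

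Let $F=\sum_{S\subseteq[n]}F_S$ be the Hoeffding decomposition in $L^2(\bigotimes_iQ_i)$. Tensor products preserve inequalities between positive semidefinite forms, so (6) gives
$$\mathbb E\hat F^2\le\sum_S\eta^{2|S|}\|F_S\|^2\le\bar F^2+\eta^2 .$$
Hence $\mathbb E|\hat F-\bar F|\le\eta$.

Accept with probability $\hat F$ clipped to $[0,1]$. After averaging over the public randomness, the error probability is at most $1/3+3\eta<0.35$. The majority of three independent runs has error below $1/3$. The protocol is non-interactive and uses $3nM$ users. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* The sequence $\Lambda_n$ is bounded exactly when $1-f(x)\le tx$ for some $t$ and all $x$, that is, when $\delta_f(t)=0$ for some $t$. In that case (1) holds, so Theorem 1 gives the first claim.

For $G_\mu$, we have $\delta_f(t)=\mathbb E(Y-t)_+$ with $Y=e^{\mu Z-\mu^2/2}$ and $Z$ standard normal. Thus (1) holds. Let $z_n=-\Phi^{-1}(1/n)=\sqrt{2\log n}+o(1)$. Mills' ratio gives
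$$\Lambda_n=\frac{\Phi(\mu-z_n)}{\Phi(-z_n)}\sim e^{\mu\sqrt{2\log n}-\mu^2/2}. \tag{7}$$
Theorem 1 now gives the second claim. ∎

*Proof of Theorem 2.* Take the disjoint union of the problems of Section 3.1 with $m=2^k$, $k\ge1$. Put $\theta(P^{(k)}_{j,b})=b\,2^{-k/2}$.

Under $f$-LDP, use half of the users to identify the pair $(k,j)$ if $2^k\le n$, and otherwise to learn that $2^k>n$. This label has $O(\log n)$ bits, so the procedure of A.1 fails with probability $O(1/n)$.

For every $k$ with $2^k\le n$, assign $\lfloor\sqrt{n2^k}/8\rfloor$ further users to the channel for that component. These groups contain at most $n/2$ users in total. Inputs from other components are replaced by a fixed input of the component in question.

If $2^k\le n$, then by (3) an error in $b$ contributes at most
$$C2^{-k}\exp\big(-c\sqrt{n/2^k}\big)=O(1/n)$$
to the risk. If $2^k>n$, we output zero and lose at most $1/n$. So $\mathcal R_n^{\rm ni}(f)=O(1/n)$.

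Under $\epsilon$-LDP, let $m=2^k$ be minimal subject to $m\Lambda_m\ge ne^\epsilon(e^\epsilon-1)^2$. By (4), some $j$ has $D_j\le1/2$. Le Cam's two-point bound gives $\mathcal R_n^{\rm ni}(\epsilon)\gtrsim1/m$. Since $\Lambda_m$ is nondecreasing and unbounded, $m=o(n)$.

For $G_\mu$, (7) gives $\Lambda_{m'}\asymp\Lambda_n$ when $m'\asymp n/\Lambda_n$, so $m\lesssim n/\Lambda_n$. If $1-f(x)\asymp x^\beta$, then $m\Lambda_m\asymp m^{2-\beta}$, so $m\asymp n^{1/(2-\beta)}$. ∎

## B Proofs for Section 4

We use the following conventions.

- The *cost* of a procedure is its number of users divided by $(\lambda/\epsilon)^2$. Every call uses fresh users.
- For $s\ge2$, $\operatorname{poly}(s)$ denotes a quantity bounded by $s^C$ with $C$ universal.
- A random count or cost is *of order* $\operatorname{poly}(s)$ if its $L^p$ norm is at most $C_p\operatorname{poly}(s)$ for every $p\ge1$. The exponent does not depend on $p$.
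- The *range* of an estimate is a deterministic bound on its absolute value.

### B.1 Bounded Unbiased Estimates

**Lemma 1.** *Let $g\in C_c^\infty(\mathbb R^k)$ be real-valued and let $s\ge1$. From i.i.d. vectors $Y_1,Y_2,\ldots\in[-s,s]^k$ with mean $\theta$, one can form an unbiased estimate of $g(\theta)$ with range $C_g$. The number of vectors used is independent of their values and has $L^p$ norm at most $C_{g,p}s^2$.*

*Proof.* Write $g(\theta)=\int e^{\mathrm i\langle\xi,\theta\rangle}\hat g(\xi)\,d\xi$, and draw $\xi$ with density proportional to $|\hat g|$. Put
$$u=s\|\xi\|_1,\qquad v=1+u^2,\qquad\rho=\sqrt{1+u^2/v^2}.$$
Draw $N\sim\text{Poisson}(v\rho)$ and set
$$U=e^{v(\rho-1)}\prod_{i\le N}\frac{1+\mathrm i\langle\xi,Y_i\rangle/v}{\rho}.$$
The Poisson generating function gives $\mathbb E[U\mid\xi]=e^{\mathrm i\langle\xi,\theta\rangle}$. Also $|U|\le e^{u^2/(2v)}\le e^{1/2}$. Return the real part of $\|\hat g\|_1U\hat g(\xi)/|\hat g(\xi)|$. The bound on $N$ follows from the rapid decay of $\hat g$. ∎

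**Lemma 2.** *Let $s\ge2$, and suppose that independent unbiased estimates of $\theta$ with range $s$ are available. Each of the following can be produced from a number of them that is of order $\operatorname{poly}(s)$ and independent of their values.*

*(a) If $\theta\ge1/s$: unbiased estimates of $1/\theta$ and $\log\theta$ with range $\operatorname{poly}(s)$.*

*(b) If $\theta\in[u+1/s,v-1/s]$ for known $u,v$: an unbiased estimate of $\theta$ with values in $[u,v]$.*

*(c) If $\theta\ge1/s$: a coin with success probability $e^{-\theta}$.*

*Proof.* (a) A smooth dyadic partition of unity writes each function on $[1/s,s]$ as a sum of $O(\log s)$ terms $c_ig(2^{-i}\theta)$. Here $|c_i|$ and $2^{|i|}$ are $\operatorname{poly}(s)$, and $g$ ranges over a fixed finite subset of $C_c^\infty$. Apply Lemma 1 to each term.

(b) Fix $g_0\in C_c^\infty$ with $g_0(y)=y$ on $[-1,1]$, and put $\gamma=1/(sC_{g_0})$. Let $\bar Y$ be an average of $\lceil s^2/\gamma^2\rceil$ estimates. Let $Y^\circ$ be its projection onto $[u+1/s,v-1/s]$.

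The bias $\beta=\theta-\mathbb EY^\circ$ satisfies $|\beta|\le\gamma$. It has the unbiased estimate $\bar Y-Y^\circ$, with range $2s$. Lemma 1 then gives an unbiased estimate of $\beta=\gamma g_0(\beta/\gamma)$ with range $1/s$. Add this estimate to $Y^\circ$.

(c) Part (b) with $[u,v]=[0,2s]$ gives a coin with success probability $\theta/(2s)$. Toss a $\text{Poisson}(2s)$ number of such coins. They all fail with probability $e^{-\theta}$. ∎

Call a quantity *$s$-computable* if an $\epsilon$-LDP procedure, not depending on $P$, estimates it without bias, with range $\operatorname{poly}(s)$ and cost of order $\operatorname{poly}(s)$.

If $|\psi|\le\lambda B$ with $1\le B=\operatorname{poly}(s)$, then $\mathbb E_P\psi(X)$ is $s$-computable. Indeed, one randomized response estimates $\mathbb E_P\psi/B\in[-1,1]$ with range $\lambda\coth(\epsilon/2)\le3\lambda/\epsilon$, and we apply Lemma 1 to $g_0$.

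Computability is preserved by sums of $\operatorname{poly}(s)$ terms, by products of two terms, and by Lemmas 1 and 2. We will only nest these operations to a bounded depth.

### B.2 A Sequence of Kernels

Write $\kappa=\kappa_0r$. Condition on the public randomness of the given protocol, and continue the protocol after step $n$ with constant channels. At history $h$, let $\nu_h$ be the output law at a fixed input. By (2), the channel has densities $q_x(z\mid h)$ with respect to $\nu_h$. We usually omit $h$.

A *kernel* is a family of probability densities $k_x(\omega\mid h)$ with respect to known reference probability measures. The message $\omega$ consists of an original message $z$ and auxiliary variables. The reference law of $z$ is always $\nu_h$, and $\bar k_x(z)$ denotes the marginal density of $z$. Integrals are taken against the appropriate reference measure.

*Running* $k$ means drawing successive messages from $k_P=\mathbb E_Pk_X$. We call $k$ *$t$-bounded* if
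$$k_x\ge1/t\qquad\text{and}\qquad|k_x-1|\le\lambda t.$$
For such a kernel, $k_P(\omega)$ is $t$-computable. By Lemma 2(b), we can propose $\omega$ from the reference measure and accept it with probability $k_P(\omega)/(4t)$. This *direct sampler* draws one message exactly, at cost of order $\operatorname{poly}(t)$.

Clipping $q_x$ to $[(1+\lambda u)^{-1},1+\lambda u]$ changes it by at most $2\delta_f(1+\lambda u)$ in $L^1$. Take $u=\sqrt t/3$ and normalize. For $t$ large in terms of $A$ and $\kappa$, (2) shows that the resulting kernel $q^{[t]}$ is $\sqrt t$-bounded and satisfies
$$\int|q_x-q^{[t]}_x|\le4A\lambda u^{-\kappa}\le\tfrac12\lambda t^{-\kappa/4}. \tag{8}$$

**Proposition 1.** *There is a universal integer $a\ge8$ such that the following holds with $\kappa_0=32a^3$. Let $t_0$ be an integer that is sufficiently large in terms of $A$ and $r$, and put $t_{j+1}=\ell_j=t_j^a$. There are $t_j$-bounded kernels $k^j$, not depending on $P$, with two properties. Both hold for every $P$ and every starting history whose length is a multiple of $\ell_j$.*

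*(i) For every $x$, along the next $\ell_j$ steps of $k^j$,*
$$\mathbb E\sum_{i=1}^{\ell_j}\int|q_x-\bar k^j_x|(z\mid h_i)\le\lambda\ell_jt_j^{-\kappa/4},$$
*where $h_i$ is the history before step $i$.*

*(ii) These steps can be sampled exactly under $\epsilon$-LDP at expected cost at most $c_j\ell_j$, where $\sup_jc_j\le C(A,r)$. The cost has $L^p$ norm at most $C_p\ell_j^a$.*

For $j=0$, take $k^0=q^{[t_0]}$ and the direct sampler. Sections B.3 and B.4 give the induction step. In both sections,
$$k=k^j,\qquad t=t_{j+1},\qquad\ell=t^a,\qquad\eta=t\,t_j^{-\kappa/4}.$$
Since $\kappa\ge32a^3$, we have $\eta\le\ell^{-a}$. A *block* has $\ell$ steps and consists of *sub-blocks* of $t$ steps. We take $t_0$ large enough that $1+\log_2\ell\le t$. Then no exponent hidden in $\operatorname{poly}(t)$ or $\operatorname{poly}(\ell)$ depends on $a$, which will be chosen last.

### B.3 Construction of the Next Kernel

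Define
$$k^\circ_x(\omega)=k_x(\omega)\,\frac{q_x^{[t]}(z)}{\bar k_x(z)},\qquad d_x=k_x^\circ-k_x.$$
The ratio $k_x/\bar k_x$ lies in $[1/(2t_j^2),2t_j^2]$ and is within $2\lambda t_j^2$ of one. Since $t_j\le t^{1/8}$, both $k$ and $k^\circ$ are $(t/2)$-bounded. Thus $|d_x|\le\lambda t$ and $\int d_x=0$.

The marginal of $k^\circ$ is $q^{[t]}$, and $\int|d_x|=\int|q_x^{[t]}-\bar k_x|$. By (i) and (8), over any sub-block run under $k$,
$$\mathbb E\sum_i\int|d_x|\le2\lambda\eta. \tag{9}$$

**Lists.** Put $M=t^6$. A new message consists of a list $Z=(\omega^1,\dots,\omega^M)$ and an index $I\in[M]$, and it represents the old message $\omega^I$. Under the new reference measure, the entries are independent with the old reference law and $I$ is uniform.

We lift $k$ to the density $k_x(\omega^I)$. Its sampler lifts at no cost: put each sampled message in a uniform position and fill the other positions from the reference law.

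Set
$$e_x(Z,I)=\frac1{M-1}\sum_{b\ne I}d_x(\omega^b),\qquad D_x(Z,I)=d_x(\omega^I)-e_x(Z,I).$$
Then $\sum_ID_x(Z,I)=0$. At step $i$ of a block, let
$$m_i(x)=\lambda^{-1}\sum_b|d_x(\omega_i^b)|.$$
Let $g_i(x)$ be the indicator that both of the following hold:
$$\max_I|e_x(Z_i,I)|\le\lambda/t,\qquad\sum_{i'\le i}m_{i'}(x)\le t^3M. \tag{10}$$
This indicator does not depend on the current index. Define $k'=k^{j+1}$ by
$$k'_x(Z_i,I)=k_x(\omega_i^I)+g_i(x)D_x(Z_i,I).$$
It integrates to one. At each point it equals either $k_x$, or $k_x^\circ-e_x$ with $|e_x|\le\lambda/t$. So it is $t$-bounded. Given the past, the list $Z_i$ has the same law under $k$ and $k'$.

**Proof of (i).** Fix $x$. We first show that (10) rarely fails under $k'$.

Under the reference measure, Hoeffding's inequality bounds the probability that the first condition fails by $2M\exp(-(M-1)/(2t^4))$. Under $k'$, this probability is at most $2t$ times larger.

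For the second condition, let $Y_s\in[0,1]$ be the sum of $m_i(x)/(t^2M)$ over sub-block $s$. Under $k$, the conditional mean of $m_i(x)$ is at most $2M\lambda^{-1}\int|d_x|$. By (9), from any starting history of a sub-block,
$$\mathbb E_k\sum_{i\in\text{sub-block}}m_i(x)\le4M\eta. \tag{11}$$

Since $\int|D_x|\le2\int|d_x|$, stepwise coupling and (9) show that the laws of a sub-block under $k$ and $k'$ are within total variation distance $2\eta$. Therefore $\mathbb E_{k'}[Y_s\mid\text{past}]\le3\eta$, and
$$\mathbb E_{k'}\,e^{\sum_sY_s}\le e^{6\eta\ell}\le e.$$
The second condition can fail only if $\sum_sY_s>t$. Altogether,
$$\mathbb P_{k'}(g_i(x)=0)\le\operatorname{poly}(t)\,e^{-t}.$$

Now write $k'_x=k_x^\circ-e_x-(1-g_i(x))D_x$. The term $e_x$ vanishes when the unselected entries are integrated out. Using $|D_x|\le2\lambda t$ and $k'_P\ge1/t$, we get
$$\int|\bar k'_x-q_x^{[t]}|\le2\lambda t^2\,\mathbb P_{k'}(g_i(x)=0\mid h_i).$$
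Taking expectations and adding (8) proves (i) for large $t_0$.

### B.4 Exact Sampling of a Block

Let $\Pi$ and $\Pi'$ be the laws of a block $y=(Z_i,I_i)_{i\le\ell}$ under $k$ and $k'$. Write $y_i^-$ for the part of $y$ up to and including $Z_i$, without $I_i$. Put
$$p_i=k_P(\omega_i^{I_i}),\qquad\Delta_i=\mathbb E_P[g_i(X)D_X(Z_i,I_i)],\qquad R_m=\prod_{i\le m}\Big(1+\frac{\Delta_i}{p_i}\Big).$$
The lists have the same conditional laws under both kernels. Hence $R_m$ is the likelihood ratio of $y_{m+1}^-$ for $m<\ell$, and $R_\ell=d\Pi'/d\Pi$.

**Random weights.** By Lemma 2(a), $1/p_i$ has an unbiased estimate whose range and expected cost are at most some $s=\operatorname{poly}(t)$. Compute it with probability $1/(ts)$ and multiply it by $ts$; otherwise return zero. Call the result $U_i$. It has mean $1/p_i$, range $ts^2$ and expected cost at most $1/t$.

Let $w=2ts^2$ and $W_i=we^{\mathrm i\varphi_i}$, where $\varphi_i\in[0,2\pi]$ has conditional density $(1+2U_iw^{-1}\cos\varphi)/(2\pi)$. Given $y$, the $W_i$ are independent, with $\mathbb EW_i=1/p_i$ and $\mathbb EW_i^b=0$ for all integers $b\ge2$. Therefore
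$$V_m=\sum_{i\le m}W_i\Delta_i\qquad\text{satisfies}\qquad\mathbb E[e^{V_m}\mid y]=R_m. \tag{12}$$

Define
$$\psi_i(x)=w\lambda\sum_{i'\le i}g_{i'}(x)m_{i'}(x),\qquad S_i=\mathbb E_P\psi_i(X),\qquad L=wt^3M.$$
The functions $\psi_i$ are nondecreasing in $i$, bounded by $\lambda L$, and determined by $y_i^-$. Both $p_i$ and $p_i+\Delta_i$ are at least $1/t$, and $|D_x|\le\lambda m_i(x)$. It follows that
$$|\log R_m|\le S_m\le L,\qquad|V_m|\le S_m. \tag{13}$$
Given $y$ and the weights, the numbers $S_m$, $\operatorname{Re}V_m$ and $\operatorname{Im}V_m$ are expectations of known functions bounded by $\lambda L$. They are therefore $t$-computable.

**Monitors.** Given $y$, a *monitor* is a group of $\operatorname{poly}(t)(\lambda/\epsilon)^2$ users. Each releases the increment of $i\mapsto\psi_i(X)$ over every dyadic subinterval of $[\ell]$, with independent Laplace noise of scale $2\lambda L(1+\log_2\ell)/\epsilon$. This is $\epsilon$-LDP.

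Averaging over users and summing over the dyadic partition of $[1,i]$ gives an estimate $\hat S_i$. By Bernstein's inequality and a union bound, the group size can be chosen so that
$$\mathbb P\Big(\max_i|\hat S_i-S_i|\ge\frac1{8t}\;\Big|\;y\Big)\le e^{-t}.$$
If $i$ is the first index with $\hat S_i>3/(8t)$, the monitor raises an alarm at a uniform time in $(i-1,i)$. If there is no such index, it raises no alarm.

Let $G(u)$ be the probability, given $y$, of an alarm by time $u$. It is $t$-computable, by running one monitor. The function $G$ is continuous and piecewise linear, with $G(0)=0$. Its restriction to $[0,i]$ depends on $y$ only through $y_i^-$. Moreover,
$$S_i\ge\frac1{2t}\ \Longrightarrow\ G(i)\ge\frac12,\qquad S_\ell\le\frac1{4t}\ \Longrightarrow\ G(\ell)\le e^{-t}. \tag{14}$$
By (11) and Markov's inequality,
$$\mathbb E_\Pi G(\ell)\le e^{-t}+\operatorname{poly}(\ell)\,\eta. \tag{15}$$

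**A cheap likelihood ratio.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $H_m$ by
$$e^{H_m}=\chi(tS_m)\operatorname{Re}e^{V_m}+(1-\chi(tS_m))R_m.$$
By (13), the right side lies in $[e^{-2S_m},e^{S_m}]$. Together with (12), this gives
$$-2S_m\le H_m\le S_m,\qquad\mathbb E[e^{H_m}\mid y]=R_m. \tag{16}$$

**Lemma 3.** *Given $y$, $m$ and the weights, $H_m$ has an unbiased $\epsilon$-LDP estimate with range $\operatorname{poly}(t)$. Its cost is of order $\operatorname{poly}(\ell)$ and has expectation at most $\operatorname{poly}(t)+G(\ell)\operatorname{poly}(\ell)$.*

*Proof.* The following are fixed smooth functions of compact support, when extended by zero where a cutoff factor vanishes:
$$\begin{aligned}F_0(u,v)&=\chi(u)\chi(v)\,(u+\log\cos v),\\ F_1(s,u,v,b)&=\chi(u)\chi(v)\chi(b)\log\big(1+\chi(s)(e^{u-b}\cos v-1)\big).\end{aligned}$$
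By Lemma 2(a), $\log R_m=\sum_{i\le m}(\log(p_i+\Delta_i)-\log p_i)$ is $\ell$-computable. By (13),
$$H_m=\log R_m+F_1(tS_m,\operatorname{Re}V_m,\operatorname{Im}V_m,\log R_m),$$
so $H_m$ is $\ell$-computable as well. The quantity $H^0=F_0(\operatorname{Re}V_m,\operatorname{Im}V_m)$ is $t$-computable, and it equals $H_m$ when $S_m\le1/(2t)$.

Fix $\zeta\in C_c^\infty$ with $\zeta(u)=1/u$ on $[\frac12,1]$, and put $\Psi=(H_m-H^0)\zeta(G(\ell))$. If $H_m\ne H^0$, then $G(\ell)\ge1/2$ by (14). Hence, in all cases,
$$H_m=H^0+G(\ell)\Psi .$$
The quantity $\Psi$ is $\ell$-computable, and $|\Psi|\le\operatorname{poly}(t)$ by (13) and (16). By Lemma 2(b), it has an unbiased estimate with range $\operatorname{poly}(t)$ and cost of order $\operatorname{poly}(\ell)$.

Now estimate $H^0$ and run one fresh monitor. Compute and add the estimate of $\Psi$ only if that monitor raises an alarm. ∎

**The sampler.** Put $B=2tL$. Repeat the following trial until it is accepted.

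1. Draw $y\sim\Pi$, using the sampler for $k$ on each sub-block.
2. Run a $\text{Poisson}(B)$ number of monitors. Let $\tau$ be the earliest alarm time, with $\tau=\ell$ if there is none. Put $m=\lfloor\tau\rfloor$.
3. Draw the weights. Accept with probability $e^{-\theta}$, where
$$\theta=\frac3t+\frac{BG(\tau)}t-H_m-\mathbf 1\{\tau<\ell\}\log\Big(1+\frac1t\Big).$$
4. If the trial is accepted with $\tau=\ell$, return $y$. If it is accepted with $\tau<\ell$, keep $y_{m+1}^-$ and draw the rest of the block from $\Pi'$ conditionally on it.

Step 3 can be carried out by Lemmas 2(c) and 3, because $\theta\ge1/t$. Indeed, if $S_m\le1/t$, then $H_m\le1/t$. Otherwise (14) gives $BG(\tau)/t\ge L\ge H_m$.

In step 4, we draw $I_{m+1}$ by proposing a uniform index and accepting it with probability $k'_P/(4t)$. Later messages come from the direct sampler.

**Exactness.** Given $y$, the time $\tau$ has density $BG'(u)e^{-BG(u)}$ on $(0,\ell)$ and an atom of mass $e^{-BG(\ell)}$ at $\ell$. For $u\in(m,m+1)$, the values $G(u)$ and $G'(u)$ depend only on the retained part $y_{m+1}^-$. They are therefore the same for the proposed and the returned block.

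By (16), averaging over the weights replaces $e^{H_m}$ by $R_m$. This factor changes the law of the retained part from $\Pi$ to $\Pi'$. With $B'=B(1+1/t)$, the probability that a trial is accepted and returns a block in $dy$ is thus
$$e^{-3/t}\,\Pi'(dy)\left[\int_0^\ell B'G'(u)e^{-B'G(u)}\,du+e^{-B'G(\ell)}\right]=e^{-3/t}\,\Pi'(dy).$$
So each trial is accepted with probability $e^{-3/t}$, and the output has law exactly $\Pi'$.

**Cost.** In expectation, step 1 costs at most $c_j\ell$, step 2 costs $\operatorname{poly}(t)$, and the weights cost at most $\ell/t$. The coin in step 3 needs an expected $\operatorname{poly}(t)$ estimates of $G(\tau)$ and $H_m$. Given $y$, step 4 redraws messages with probability at most $BG(\ell)$, at cost of order $\operatorname{poly}(\ell)$.

By Lemma 3 and (15), there is a universal integer $C_1\ge1$ such that a trial has expected cost at most
$$c_j\ell+\ell/t+t^{C_1}+\ell^{C_1}(e^{-t}+\eta).$$
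Enlarge $C_1$ so that steps 2–4 have cost with $L^p$ norm at most $C_p\ell^{C_1}$, and the base block at most $C_p\ell_0^{C_1}$.

Now choose $a=\max\{8,C_1+1\}$. For large $t_0$, the expected cost of a trial is at most $(c_j+3/t)\ell$. We may therefore take
$$c_{j+1}=e^{3/t_{j+1}}\,(c_j+3/t_{j+1}).$$
This sequence is bounded because $\sum_j1/t_j<\infty$.

Finally, let $b_j$ be the supremum, over $P$ and starting histories, of the $L^p$ norm of the cost of a level-$j$ block. The number of trials is geometric with success probability at least $1/2$. Minkowski's inequality gives
$$b_{j+1}\le C_p\big((\ell/t)\,b_j+\ell^{C_1}\big).$$
By induction, $b_j\le(2C_p)^{j+1}\ell_j^{C_1}$. Since $\ell_j$ grows doubly exponentially, $b_j\le C'_p\ell_j^a$. This proves (ii) and completes the proof of Proposition 1. ∎

### B.5 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $J$ be the largest index with $\ell_J^a\le n^{1/4}$. If there is none, then $n$ is bounded in terms of $A$ and $r$, and the claim is trivial for large $C$. Otherwise maximality gives $t_J>n^{1/(4a^3)}$.

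Run $\lceil n/\ell_J\rceil$ blocks of $k^J$ and output the first $n$ original messages. Couple these messages step by step with the original protocol, and average Proposition 1(i) over $x\sim P$. The total variation error is at most
$$2n\,t_J^{-\kappa/4}\le2n^{1-2r}\le2n^{-r}.$$

Let $c=\sup_jc_j$. The conditional expected costs of the blocks sum to at most $2cn$. Their deviations form a martingale difference sequence with at most $n$ terms, each of $L^p$ norm at most $C_pn^{1/4}$. By Burkholder's inequality, for $p\ge2$ their sum has $L^p$ norm at most $C_pn^{3/4}$.

With $p=4r$, Markov's inequality shows that the total cost exceeds $(2c+1)n$ with probability at most $Cn^{-r}$. Stop and give an arbitrary output if this budget would be exceeded. Every user sends one $\epsilon$-LDP message, and no instruction depends on $P$. ∎

*Proof of Corollary 2.* Put $\lambda=\min\{\mu,1\}$ and $Y=e^{\mu Z-\mu^2/2}$. For $\mu\le\mu_0$, we have $\|Y-1\|_{\kappa+1}\le C(\kappa,\mu_0)\lambda$. Hence
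$$\delta_{G_\mu}(1+\lambda u)=\mathbb E(Y-1-\lambda u)_+\le\frac{\mathbb E|Y-1|^{\kappa+1}}{(\lambda u)^\kappa}\le A\lambda u^{-\kappa},$$
with $A$ depending only on $\kappa$ and $\mu_0$. So Theorem 3 applies. Running the original estimator on the simulated transcript proves the first inequality.

The trade-off function of $\epsilon$-LDP is piecewise linear, with its only interior vertex at $(1/(1+e^\epsilon),1/(1+e^\epsilon))$. By convexity, it dominates $G_\mu$ whenever $\tanh(\epsilon/2)\le2\Phi(\mu/2)-1$. This holds for $\mu\le1$ and $\epsilon=\mu/2$, which proves the converse inequality.

For arbitrary fixed $\mu$ and $\epsilon$, the pure trade-off function satisfies (2) with $\lambda=1$ and a suitable $A$, for every $r$. Theorem 3 then simulates $\epsilon$-LDP by $\epsilon'$-LDP, where $\epsilon'$ is small enough to imply $\mu$-GLDP. Each model thus simulates the other with $O(n)$ users and error $O(n^{-r})$. Taking $r>\beta$ proves the last claim. ∎
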